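# Necessary and Sufficient Noise Conditions for Generalized Simulated Annealing on Finite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A run of simulated annealing is a deterministic function of its noise, the sequence of proposals and acceptance thresholds. We determine which individual noise sequences make annealing work. The algorithms considered are finite and weakly reversible, their update rules are arbitrary step functions of the noise, and no local minimum ties in value with another vertex. For each $d$, we give a necessary and sufficient condition on the noise for the relative frequency of the global minimizer to tend to one in every such algorithm of critical depth less than $d$. The condition involves no graph and no probability measure. It comes from a two-sided comparison, valid for every noise sequence, between objective values and an explicit functional of the noise. As a consequence, for logarithmic cooling strictly above the critical constant, each such algorithm needs only independence of a fixed finite order. Moreover, for almost every $\lambda>1$, the fractional parts of the powers of $\lambda$ can replace all the random numbers.

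*Key words:* simulated annealing; sample path analysis; relative frequency; threshold accepting; derandomization

## 1. Introduction

Hajek [12] showed that simulated annealing with temperature $T_n=d/\log n$ converges in probability exactly when $d$ is at least the critical depth $d^*$ of the landscape. Gantert [10] proved laws of large numbers for the algorithm. Hannig et al. [13] showed that Hajek's condition also governs almost sure convergence of relative frequencies, and they found the rates. Their framework includes the stochastic ruler and stochastic comparison algorithms.

The work in [13] belongs to a program of analyzing stochastic algorithms one sample path at a time. For stochastic approximation, that program produced conditions on an *individual* noise sequence that are necessary and sufficient for convergence (Kulkarni and Horn [15], Wang et al. [20]) and for a prescribed rate (Chong et al. [6]). The annealing theorems in [13] are of a different kind. They show that almost every realization of independent noise is good, without saying which realizations are good. The pathwise recurrence orders of Borkar [4] also rest on a probabilistic model.

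At a fixed temperature the question has a classical answer. Completely uniformly distributed sequences can drive finite Markov chains (Chentsov [5], Owen and Tribble [18]), and Agafonov [1] proved a related theorem for normal sequences and finite automata. Annealing, however, is controlled by noise values of density zero, which equidistribution cannot see. Gerber and Bornn [11] derandomize annealing when proposals can reach the whole space in one step, so that no cup has to be climbed. For threshold accepting [7], Althöfer and Koschnick [3] prove that good threshold sequences exist for a given problem. We know of no earlier characterization of the noise sequences for which annealing converges.

This paper gives one, for finite weakly reversible algorithms without ties at local minima (Theorem 2.1). We associate with the noise a family of *surplus* sequences. The objective value of any such algorithm started at its minimizer is bounded by a surplus, up to an arbitrarily small error. Conversely, a large surplus is always detected by one of finitely many algorithms (Theorem 2.2). Our class allows general step-function update rules. Sufficiency therefore covers the usual accept-or-stay algorithms, while necessity refers to the whole class.

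The condition can be checked for noise that is far from independent. The algorithm may remember its past for a power of $n$ steps. Even so, when $d>d^*$, independence of a fixed order gives convergence, and it gives upper bounds on the relative frequencies with exponents arbitrarily close to those in [13].

Section 2 states the main results, and §3 applies them to three kinds of noise. The proofs are in §4. Section 5 discusses the hypotheses.

**Some notation and terminology.** For a property $A$ of time indices, $\mathcal F_n(A)$ is the fraction of $t\in\{1,\dots,n\}$ at which $A$ holds. We write $a_+=\max(a,0)$, and $\{a\}$ for the fractional part of $a$.

A *letter* is a pair $\xi=(w,\tau)\in[0,1)\times[0,\infty)$, with *label* $w$ and *threshold* $\tau$. A *noise sequence* is any sequence of letters $\xi_n=(w_n,\tau_n)$, $n\ge1$. A *word* is a finite string of letters. In classical annealing the label selects a neighbor, and the move is accepted if the objective increases by at most the threshold. The usual noise is
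$$w_n=W_n,\qquad \tau_n=-T_n\log U_n, \tag{1}$$
where the $W_n$ and $U_n$ are independent and uniform on $(0,1)$.

**Two vertices.** A small example explains the form of the condition. Take two vertices with values $0$ and $a>0$. Suppose the walker moves up when $w<1/2$ and $\tau\ge a+c$, and moves down when $w\ge1/2$ and $\tau\ge c$. If it starts at the lower vertex and is now at the upper one, then some threshold of size at least $a+c$ has not been followed by a letter that leads down. The difference between that threshold and the cost $c$ of the missing letter is at least the current value $a$. In a general graph we add several such differences, and the missing object is a pattern of letters.

## 2. Annealing driven by an individual sequence

Let $\mathcal V$ be a finite set with at least two elements. Consider the recursion
$$x_n=\Phi(x_{n-1},w_n,\tau_n).$$
We assume that $\Phi$ is a step function. That is, $[0,1)$ and $[0,\infty)$ are partitioned into finitely many left-closed, right-open intervals, called *cells*, and each $\Phi(u,\cdot,\cdot)$ is constant on products of cells. For $u\ne v$, put
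$$g(u,v)=\min\{\tau:\Phi(u,w,\tau)=v\text{ for some }w\},$$
and call $uv$ an edge of cost $g(u,v)$ if this set is nonempty.

Let $f:\mathcal V\to[0,\infty)$ have minimum $0$. As in [13], the *height* of an edge $uv$ is $f(u)+g(u,v)$, and the height of a path is the largest height of its edges. For $u\neq v$, let $h(u,v)$ be the least height of a path from $u$ to $v$. Define
$$\Gamma(u)=\min\{h(u,v):f(v)<f(u)\},\qquad D(u)=\Gamma(u)-f(u),$$
with $\min\emptyset=\infty$. We call $D(u)$ the *depth* of $u$, and we call $u$ a *local minimum* if $D(u)>0$.

**Definition 2.1.** The triple $(\mathcal V,\Phi,f)$ is a *scheme* if

- it is weakly reversible: $h(u,v)=h(v,u)<\infty$ for all $u\ne v$; and
- no local minimum has the same $f$-value as another vertex.

A scheme has a unique global minimizer $v_{\min}$. Its *critical depth* is $d^*=\max_{u\ne v_{\min}}D(u)$.

By descending repeatedly, one sees that $d^*=\max_{u\ne v_{\min}}[h(u,v_{\min})-f(u)]$, the quantity used in [12, 13].

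The basic example proposes $v$ when $w$ lies in an interval of length $q(u,v)$, and accepts when $\tau\ge g(u,v)$. Under (1) its transition probabilities are $q(u,v)e^{-g(u,v)/T_n}$. The annealing, ruler, and comparison chains of [13] all have this form. With the distinct $f$-values assumed there, they are schemes.

We now define the patterns that matter.

**Definition 2.2.** A *key* is a string
$$R=(B_1,\theta_1)\ \rho_1\ (B_2,\theta_2)\ \cdots\ \rho_{m-1}\ (B_m,\theta_m)$$
built by the following rules.

- If $B=[a,b)\subseteq[0,1)$ is nonempty and $\theta>0$, then $(B,\theta)$ is a key of cost $\theta$.
- If $R'$ and $R''$ are keys of costs $c'$ and $c''$, and $0\le\rho<\min(c',c'')$, then $R'\,\rho\,R''$ is a key of cost $c'+c''-\rho$.

Thus the cost is $c(R)=\sum\theta_l-\sum\rho_l$. The key *occurs* at times $t_1<\dots<t_m$ if $w_{t_l}\in B_l$ and $\tau_{t_l}\ge\theta_l$ for every $l$, and $\tau_t<\rho_l$ whenever $t_l<t<t_{l+1}$. In particular, $\rho_l=0$ forces $t_{l+1}=t_l+1$.

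**Definition 2.3.** Let $\mathcal R$ be a finite set of keys and let $k\ge1$. The *surplus* at time $n$ is
$$G_{\mathcal R,k}(n)=\max\sum_{i=1}^{j}\bigl(\tau_{t_i}-c(R_i)\bigr). \tag{2}$$
The maximum is over $0\le j\le k$, times $1\le t_1<\dots<t_j<t_{j+1}=n+1$, and keys $R_i\in\mathcal R$ such that $R_i$ does not occur strictly between $t_i$ and $t_{i+1}$. The empty sum is $0$. If every key in $\mathcal R$ costs less than $d$, we call $G_{\mathcal R,k}$ a *$d$-surplus*.

Formula (2) resembles Loynes's formula [16] for the workload of a queue. Each selected threshold is a deposit, and the interval after it is charged the cost of a key that it lacks.

**Theorem 2.1.** *Let $0<d\le\infty$. For any noise sequence, the following are equivalent.*

*(i) For every scheme with $d^*<d$ and every starting point, $\mathcal F_n(x=v_{\min})\to1$.*

*(ii) We have $\limsup\tau_n\ge d$, and $\mathcal F_n(G>\varepsilon)\to0$ for every $d$-surplus $G$ and every $\varepsilon>0$.*

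We call a sequence satisfying (ii) *$d$-admissible*.

**Remark 2.1.** The first half of (ii) corresponds to Hajek's condition. For independent noise (1), $\tau_n\ge\theta$ holds infinitely often a.s. exactly when $\sum e^{-\theta/T_n}=\infty$. The second half says, in particular, that cheaper patterns are typically more recent. If $c(R)<c(R')<d$, then the times at which $R'$ has occurred with no later occurrence of $R$ have density zero.

Theorem 2.1 follows from a comparison that holds at each time.

**Theorem 2.2.** *Let $0<d\le\infty$ and $\varepsilon>0$.*

*(a) For every scheme with $d^*<d$ there is a $d$-surplus $G=G_{\mathcal R,k}$ such that, for every noise sequence and every $n$,*
$$f(x_n)\le G(n)+\varepsilon \tag{3}$$
*if $x_0=v_{\min}$. For any other starting point, (3) holds whenever $[1,n]$ contains $k$ disjoint intervals in each of which every key of $\mathcal R$ occurs.*

*(b) For every $d$-surplus $G$ and every $a>\varepsilon$ there are finitely many schemes with $d^*<d$ that have the following property. Start each at its minimizer and drive all of them by the same arbitrary noise sequence. Whenever $G(n)\ge a$, at least one of them has $f(x_n)\ge a-\varepsilon$.*

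This also characterizes prescribed rates.

**Corollary 2.1.** *Fix a noise sequence, a number $a\ge0$, and positive numbers $b_n$. The following are equivalent.*

*(i) $\mathcal F_n(f(x)>a)=O(b_n)$ for every scheme with $d^*<d$ started at its minimizer.*

*(ii) $\mathcal F_n(G>a')=O(b_n)$ for every $d$-surplus $G$ and every $a'>a$.*

Indeed, part (b) with $\varepsilon<a'-a$ shows that (i) implies (ii). Part (a) gives the converse, because $f$ takes finitely many values.

## 3. Applications

In this section the noise has the form (1), with deterministic temperatures and $U_n>0$. The pairs $(W_n,U_n)$ need not be independent or even random.

### 3.1. Noise with bounded independence

Call random pairs $(W_n,U_n)$ *nearly $K$-wise independent* if
$$P\bigl((W_{t_i},U_{t_i})\in A_i,\ 1\le i\le j\bigr)=\prod_{i=1}^j\operatorname{area}(A_i)+O(n^{-K}),$$
uniformly over $j\le K$, distinct times $t_i\in[n/2,n]$, and axis-parallel rectangles $A_i$ in the unit square. Uniform pairs that are exactly $K$-wise independent qualify. Nothing is assumed about the joint law of more than $K$ pairs, so the trajectory $X_n$ need not be a Markov chain.

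**Theorem 3.1.** *Let $T_n\sim d/\log n$, where $0<d<\infty$.*

*(a) For every scheme with $d^*<d$ and every $\varepsilon>0$ there is a finite $K$ with the following property. If the pairs are nearly $K$-wise independent, then from any starting point $X_n\to v_{\min}$ in probability and $\mathcal F_n(X=v_{\min})\to1$ a.s. Moreover, for each $v\neq v_{\min}$,*
$$P(X_n=v)=O\bigl(n^{-f(v)/d+\varepsilon}\bigr),\qquad \mathcal F_n(X=v)=O\bigl(n^{-\min(f(v)/d,\,1)+\varepsilon}\bigr)\ \text{ a.s.}$$

*(b) If the pairs are nearly $K$-wise independent for every $K$, then the noise is a.s. $d$-admissible.*

When $h(v_{\min},v)<d$, the exponent $f(v)/d$ is the one attained by independent noise [13, Theorem 2.2].

### 3.2. Powers of a real number

Franklin [8] proved that $\{\lambda^n\}$ is completely uniformly distributed for almost every $\lambda>1$. These sequences also drive annealing at the logarithmic rate.

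**Theorem 3.2.** *Fix a schedule $T_n\sim d/\log n$, where $0<d<\infty$. For Lebesgue almost every $\lambda>1$, the noise defined by*
$$W_n=\{\lambda^{2n}\},\qquad U_n=\{\lambda^{2n+1}\}$$
*is $d$-admissible. In contrast, for almost every $\lambda\in(0,1)$, the choice $U_n=\{2^n\lambda\}$ is not $d$-admissible, whatever the labels.*

A single real number thus serves for all schemes with $d^*<d$ at once.

### 3.3. Completely uniformly distributed noise

A deterministic sequence of pairs is *completely uniformly distributed* if, for each $L$, its overlapping blocks of $L$ consecutive pairs are equidistributed in $[0,1]^{2L}$.

**Theorem 3.3.** *For every completely uniformly distributed sequence there is a nonincreasing schedule $T_n\to0$ that makes the noise $\infty$-admissible. For every schedule $T_n\to0$ there is a completely uniformly distributed sequence for which the noise is not $d$-admissible for any $d>0$.*

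## 4. Proofs

The first four lemmas prove Theorem 2.2(a), and they use no probability. In them we fix a scheme with $d^*<d$. Weak reversibility gives $h(u,v)\ge\max(f(u),f(v))$. In particular, an edge of cost zero never increases $f$.

For a word $\omega$, let $G(\omega)$ be the surplus at its end. Define the *level* of a set $\mathcal A$ of words by
$$\ell(\mathcal A)=\sup_G\ \inf_{\omega\in\mathcal A}G(\omega)\in[0,\infty],$$
where $G$ ranges over all $d$-surpluses. Passing to a subset cannot lower the level. Since $G_{\mathcal R,k}$ increases with $\mathcal R$ and $k$, the level of a finite union is the least of the levels.

Write $\mathcal A\mathcal B$ for the set of concatenations. Write $\mathcal A[\theta]\mathcal B$ for the set of words $\omega\xi\beta$ with $\omega\in\mathcal A$, $\beta\in\mathcal B$, and $\xi$ a letter of threshold at least $\theta$.

**Lemma 4.1.** *Let $0\le\rho<d$. Suppose that some key of cost $\rho$ occurs in no word of $\mathcal B$, or that all thresholds in the words of $\mathcal B$ are less than $\rho$. Then*
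$$\ell(\mathcal A[\theta]\mathcal B)\ge\ell(\mathcal A)+\theta-\rho+\ell(\mathcal B).$$

*Proof.* In the first case, select in (2) the optimal times for $\omega$, then the letter $\xi$, and then the optimal times for $\beta$. Charge the interval after $\xi$ to the missing key. In the second case, the key $([0,1),\rho')$ is missing for every $\rho'\in(\rho,d)$. Let $\rho'\downarrow\rho$. □

The next lemma uses the vertex elimination from the proof of [13, Theorem 2.1].

**Lemma 4.2.** *Let $0<D(u)<\infty$. There is a path $u=z_0,z_1,\dots,z_m$, possibly with repeated vertices, such that $f(z_m)<f(u)$, $f(z_l)>f(u)$ for $0<l<m$, and*
$$\sum_{l=1}^m g(z_{l-1},z_l)-\sum_{l=1}^{m-1}D(z_l)=D(u).$$
*Moreover, the numbers $\theta_l=g(z_{l-1},z_l)$ and $\rho_l=D(z_l)$ can be assembled by the rules of Definition 2.2, with weak inequalities in place of strict ones.*

*Proof.* Remove vertices one at a time in order of nonincreasing $f$. When removing $v$, let $\rho$ be the least current cost of an edge leaving $v$. For remaining vertices $x\ne z$, replace $g(x,z)$ by
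$$\min\{g(x,z),\ g(x,v)-\rho+g(v,z)\},$$
where absent edges have infinite cost.

We claim that $h$ is unchanged on the remaining vertices. Put $E=f(v)+\rho$. By weak reversibility, every edge entering or leaving $v$ has height at least $E$. If $xv$ and $vz$ have heights $E'$ and $E''$, their composite has height $E'+E''-E\ge\max(E',E'')$. So $h$ does not decrease.

Conversely, let $va$ be an edge of height $E$. Take a simple path of height $E$ from $a$ back to $v$. Its last edge $bv$ has height exactly $E$. A passage $x,v,z$ can be replaced by the composite edge $xa$, the path from $a$ to $b$, and the composite edge $bz$, omitting any loop. These have heights at most $E'$, $E$, and $E''$. This proves the claim.

It follows that $\rho=D(v)$. Indeed, $\rho=\min_z h(v,z)-f(v)$ over the remaining vertices $z\ne v$. These include all vertices lower than $v$, and they include no others if $D(v)>0$. Also $\rho\le g(v,z)$ by definition, and $\rho\le g(x,v)$ because $f(x)\le f(v)$ and $f(x)+g(x,v)\ge E$. Thus each composite edge obeys the weak form of the joining rule.

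When the turn of $u$ comes, take its cheapest outgoing edge and expand it into original edges. No vertex ties with $u$, so the inequalities on $f$ are strict. □

For a value $y$ of $f$, let $\mathcal C(y,v)$ be the set of words that drive some trajectory from a vertex of value $y$ to $v$ without going below $y$. Our aim is to prove
$$\ell(\mathcal C(y,v))\ge f(v)-y\qquad\text{for all }v. \tag{4}$$
The next lemma says that if a suitable key fails to release the walker, then the surplus increases.

**Lemma 4.3.** *Let $u\ne v_{\min}$ and $D(u)<c<d$. Assume (4) for all values $y>f(u)$. Then there are a key $R$ of cost less than $c$ and a number $\delta>0$ with the following property.*

*Let $\Omega$ consist of the words $\xi_1\beta_1\cdots\xi_m\beta_m$ in which the letters $\xi_1,\dots,\xi_m$ form an occurrence of $R$ and $\beta_m$ contains no occurrence. Let $\Omega^*$ consist of the words of $\Omega$ along which some trajectory started at value $f(u)$ never goes below $f(u)$. Then, for every $\mathcal A$,*
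$$\ell(\mathcal A\Omega)\ge\ell(\mathcal A),\qquad \ell(\mathcal A\Omega^*)\ge\ell(\mathcal A)+\delta.$$

*Proof.* For any key $R$ of cost less than $d$, applying Lemma 4.1 $m$ times gives
$$\ell(\mathcal A\Omega)\ge\ell(\mathcal A)+\sum\theta_l-\sum\rho_l-c(R)=\ell(\mathcal A). \tag{5}$$
This bound improves by $\delta$ if a specified $\xi_l$ has threshold at least $\theta_l+\delta$. It also improves by $\delta$ if a specified $\beta_l$ is restricted to a set of level at least $\delta$. We will cover $\Omega^*$ by finitely many such cases.

Choose $\delta$ smaller than every positive depth, every positive difference of $f$-values, and half the length of every threshold cell. The number $m$ below does not depend on $\delta$, so we may also require $D(u)+2m\delta<c$.

*Case 1: $D(u)=0$.* Every vertex of value $f(u)$ has depth zero, so it can reach a lower vertex along edges of cost zero. There is therefore one string of label cells $B_1,\dots,B_m$ that, with thresholds in the lowest cell, takes every vertex of value $f(u)$ below $f(u)$. To build it, treat these vertices in turn. Follow the string built so far, and append a descending string if the walker is still at value $f(u)$.

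Let $R$ have these label cells, with all $\theta_l=\delta$ and all $\rho_l=0$. Its cost is $m\delta<c$. In a word of $\Omega^*$, some $\xi_l$ must have threshold at least $2\delta$, as required.

*Case 2: $D(u)>0$.* Take the path from Lemma 4.2 and put
$$\theta_l=g(z_{l-1},z_l)+\delta,\qquad \rho_l=(D(z_l)-\delta)_+.$$
Let $B_l$ be a label cell in which the cost $g(z_{l-1},z_l)$ is attained. These data form a key $R$, since the perturbation makes all the required inequalities strict. Its cost is at most $D(u)+2m\delta<c$.

A trajectory of the kind defining $\Omega^*$ starts at $u$, the only vertex of that value, and never reaches $z_m$. Hence either some $\xi_l$ fails to take $z_{l-1}$ to $z_l$, or some $\beta_l$ with $l<m$ fails to take $z_l$ back to $z_l$. In the first event, the threshold of $\xi_l$ is at least $\theta_l+\delta$.

In the second event $\beta_l$ is nonempty. So $\rho_l=D(z_l)-\delta>0$, and $z_l$ is a local minimum. Follow the trajectory driven by $\beta_l$ from $z_l$. There are two possibilities.

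- It never goes below $f(z_l)$. Then it ends at some $z$ with $f(z)\ge f(z_l)+\delta$. By (4), these words form a set of level at least $\delta$.
- It goes below $f(z_l)$. Split $\beta_l$ at the first move of height at least $\Gamma(z_l)$, and let $z$ be the origin of that move. The part before the move lies in $\mathcal C(f(z_l),z)$. The part after it has all thresholds below $\rho_l$. By (4) and Lemma 4.1, these words form a set of level at least
$$[f(z)-f(z_l)]+[\Gamma(z_l)-f(z)]-\rho_l=\delta.$$

There are finitely many choices of $l$ and $z$, so the lemma follows. □

**Lemma 4.4.** *Inequality (4) holds for every value $y$ of $f$.*

*Proof.* We use downward induction on $y$. Consider a trajectory that starts at value $y$ and never goes below $y$.

We first define a backward recursion. If $f(x_t)>y$, let $s(t)$ be the last time before $t$ with a value less than $f(x_t)$. Let $p(t)$ be the first time $p\ge s(t)$ at which $x_px_{p+1}$ is an edge of height at least $\Gamma(x_t)$. Weak reversibility ensures that $p(t)$ exists and is less than $t$. The *rank* of $t$ is the number of iterations of $p$ needed to reach a time with value $y$.

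Ranks are bounded by a constant depending only on the scheme. To see this, we show that the iterates reach $s(t)$ within $J_i$ steps when $\Gamma(x_t)$ is the $i$th smallest value of $\Gamma$, where $J_0=0$ and $J_i=1+|\mathcal V|J_{i-1}$. If $s(t)<r\le p(t)$, then
$$f(x_r)>f(x_{s(t)}),\qquad h(x_{s(t)},x_r)<\Gamma(x_t).$$
Therefore $\Gamma(x_r)<\Gamma(x_t)$ and $s(r)\ge s(t)$. The times $p(t),s(p(t)),s(s(p(t))),\dots$ have strictly decreasing values, so they reach $s(t)$ in at most $|\mathcal V|$ stages. By induction on $i$, each stage takes at most $J_{i-1}$ iterations of $p$. This gives the bound $J_i$. Finally, $t,s(t),s(s(t)),\dots$ reaches value $y$ in at most $|\mathcal V|$ stages.

Now suppose, for a contradiction, that
$$\kappa=\max_v\bigl[f(v)-y-\ell(\mathcal C(y,v))\bigr]>0.$$
Let $\mathcal C_j(v)$ be the subset of $\mathcal C(y,v)$ arising from trajectories whose final time has rank at most $j$. We prove by induction on $j$ that
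$$\ell(\mathcal C_j(v))>f(v)-y-\kappa\qquad\text{for all }v. \tag{6}$$
Since ranks are bounded, this contradicts the definition of $\kappa$.

Inequality (6) is immediate if $f(v)\le y$, and hence for $j=0$, when the other sets are empty. Suppose that it holds for $j$ with a common margin $\mu>0$, and let $f(v)>y$. Apply Lemma 4.3 at $v$ to obtain a key $R$ with $c(R)<D(v)+\mu$. Consider a word in $\mathcal C_{j+1}(v)$ of length $t$, and put $p=p(t)$.

Suppose first that $R$ does not occur in $[p+2,t]$. With $z=x_p$, the first $p$ letters form a word in $\mathcal C_j(z)$. The next threshold is at least $\Gamma(v)-f(z)$. By Lemma 4.1, these words have level at least
$$[f(z)-y-\kappa+\mu]+[\Gamma(v)-f(z)]-c(R)>f(v)-y-\kappa.$$

Otherwise, choose an occurrence in $[p+2,t]$ that ends as late as possible. Let it begin at time $r+1$, and put $z=x_r$. Since $r>s(t)$, the trajectory stays at or above $f(v)$ during $[r,t]$. The word belongs to $\mathcal C(y,z)\Omega$, which has level at least $f(z)-y-\kappa$. This is enough if $f(z)>f(v)$. If $f(z)=f(v)$, the word belongs to $\mathcal C(y,z)\Omega^*$, which has level at least $f(v)-y-\kappa+\delta$.

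These finitely many cases prove (6) for $j+1$. □

**Proof of Theorem 2.2(a).** Apply (4) with $y=0$ and take one surplus that serves for all vertices. This proves (3) when $x_0=v_{\min}$.

For another starting point, prefix the noise with a word leading from $v_{\min}$ to $x_0$. A selection in (2) that begins in this prefix has at most $k-1$ times in $[1,n]$. One of the $k$ given intervals would then lie strictly between some $t_i$ and $t_{i+1}$. It contains an occurrence of $R_i$, which is forbidden. So the prefix does not change the surplus. □

Two more lemmas are needed for the remaining results. A *template* is a list $(\alpha_i,R_i)_{i\le j}$ of real numbers and keys. Its *partial gains* are
$$F_i=\sum_{l\le i}(\alpha_l-c(R_l)),$$
and its *gain* is $F_j$. It is *matched at $n$* if there are times as in (2) such that $\tau_{t_i}\ge\alpha_i$ and $R_i$ does not occur strictly between $t_i$ and $t_{i+1}$, for each $i$.

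**Lemma 4.5.** *Given $G_{\mathcal R,k}$ and $a>\varepsilon>0$, there is a finite set of templates, one of which is matched at $n$ whenever $G_{\mathcal R,k}(n)\ge a$. Each has length at most $k$, keys in $\mathcal R$, numbers $\alpha_i\ge0$, positive partial gains, and gain at least $a-\varepsilon$.*

*Proof.* In an optimal selection, truncate the thresholds at $a+k\max_{\mathcal R}c(R)$ and round them down to multiples of $\varepsilon/k$. The gain is still at least $a-\varepsilon$. Then delete the longest initial segment whose gain is nonpositive. □

The proof of the next lemma uses the moment method familiar from subgraph counts in random graphs [14].

**Lemma 4.6.** *Fix a finite set $\mathcal R$ of keys and positive numbers $\delta,b,M$ with $c(R)+\delta<b$ for all $R\in\mathcal R$. As $N\to\infty$, consider random words of the form (1), of length $L=N^{b+o(1)}$, with $T_t\log N\to1$ uniformly in $t$. Suppose that any $K$ or fewer of the pairs $(W_t,U_t)$ lie in prescribed rectangles with probability within $O(N^{-K})$ of the product of the areas, uniformly.*

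*Call the word regular if every $R\in\mathcal R$ occurs in every interval of $\lceil N^{c(R)+\delta}\rceil$ letters. For sufficiently large fixed $K$, the following hold.*

*(a) The word is regular with probability $1-O(N^{-M})$.*

*(b) A given template of length $j$ and gain $F$, with keys in $\mathcal R$, is matched at $L$ with probability at most $N^{-F+j\delta+o(1)}+O(N^{-M})$. Here $K$ may depend on the template.*

*Proof.* For (a), it suffices to treat one key $R$ and one interval, since $M$ is arbitrary. Choose $\eta>0$ smaller than every positive $\rho_l$, and put $\rho'_l=(\rho_l-\eta)_+$. The resulting key has cost $c'<c(R)+\delta/2$ if $\eta$ is small. Each $\rho_l'$ is less than $c'$.

For every nonempty set $S=\{i_1<\dots<i_r\}\subseteq\{1,\dots,m\}$ we have
$$\gamma(S):=\sum_{i\in S}\theta_i-\sum_{s=1}^{r-1}\ \max_{i_s\le l<i_{s+1}}\rho'_l\ \le\ c'. \tag{7}$$
This follows by induction on the construction of the key. If $S$ meets only one side of a join, use that the cost of the join exceeds the cost of each side. If it meets both, add the two inductive bounds and use that the maximum spanning the join is at least the joining number.

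Inside the interval take $Q\ge N^{\delta/2}$ disjoint blocks of length $\lceil N^{c'}\rceil$. In one block, let $Z$ count the tuples with
$$1\le t_{l+1}-t_l\le N^{\rho'_l},\qquad w_{t_l}\in B_l,\qquad \tau_{t_l}\ge\theta_l.$$
Let $Z'$ count the pairs consisting of such a tuple and an extra time $t$ with $t_l<t<t_{l+1}$ and $\tau_t\ge\rho_l$ for some $l$. If $Y=Z-Z'$ is positive, then $R$ occurs.

Assume first that the pairs are fully independent and uniform. Then $EZ=N^{o(1)}$ and $EZ'\le N^{-\eta+o(1)}$, so $EY\ge N^{-o(1)}$.

Also $E(Z+Z')^q\le N^{o(1)}$ for each fixed $q$. To verify this, expand the power and sum over its $q$ configurations successively. At each stage, ignore the new requirements at the boundedly many times already used. Let $S$ be the set of indices at which the new tuple uses such a time.

If $S$ is empty, the tuples contribute at most $N^{o(1)}$. Otherwise fix the times indexed by $S$, in $O(1)$ ways. Between consecutive members of $S$, a gap with the largest $\rho'_l$ is determined by the other gaps. The contribution is therefore at most $N^{\gamma(S)-c'+o(1)}$, which is at most $N^{o(1)}$ by (7). An extra time contributes a bounded factor: there are $O(1)$ used times, and the unused times have total weight at most $N^{-\eta+o(1)}$. This proves the moment bound.

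The blocks are independent, so
$$E\Bigl(\sum_{i=1}^Q(Y_i-EY_i)\Bigr)^{2q}\le Q^qN^{o(1)}. \tag{8}$$
Keep the centering constants in (8) fixed. The expression inside the expectation is a linear combination of indicators that at most $2q(m+1)$ pairs lie in rectangles. The absolute values of its coefficients sum to at most a fixed power of $N$. So (8) remains valid under our hypothesis once $K$ is large. Markov's inequality gives
$$P\Bigl(\sum_iY_i\le0\Bigr)\le N^{-q\delta/2+o(1)}.$$
Choosing $q$ large proves (a).

In a regular word, a match of the template has $t_{i+1}-t_i\le\lceil N^{c(R_i)+\delta}\rceil$ for each $i$. There are $O(N^{\sum c(R_i)+j\delta})$ such selections. Each meets its threshold requirements with probability at most $N^{-\sum\alpha_i+o(1)}+O(N^{-K})$. This proves (b). □

The last paragraph gives one more fact. If the last $L$ letters before time $n$ are regular, and $N$ is large, then any match at $n$ of a fixed template with keys in $\mathcal R$ lies within those letters.

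**Proof of Theorem 2.2(b).** Apply Lemma 4.5 with $\varepsilon/2$. For each resulting template we construct a scheme in which a match at $n$ forces $f(x_n)\ge F_j-\varepsilon/2$.

*Construction.* A state consists of $j$ registers. Register $i$ is either *off*, or *on* and holding a set $S\subseteq\{1,\dots,m-1\}$. Here $m,B_l,\theta_l,\rho_l$ refer to $R_i$, and $S$ records the initial segments of $R_i$ that are in progress. A fictitious register $0$ is always on.

On reading $(w,\tau)$, update the registers simultaneously. If register $i-1$ was on and $\tau\ge\alpha_i$, *reset* register $i$: turn it on with $S=\emptyset$. Otherwise a register that was off stays off, and a register that was on replaces $S$ by
$$\{l\in S:\tau<\rho_l\}\ \cup\ \{l+1:l\in S\cup\{0\},\ w\in B_{l+1},\ \tau\ge\theta_{l+1}\}.$$
It turns off if this set contains $m$.

Fix a partition into label cells that refines all the intervals $B_l$. Separately for each state and each label cell, lower every positive $\alpha_i$ and $\rho_l$, and raise every $\theta_l$, by less than a small $\delta>0$. Choose all the resulting numbers positive and linearly independent over the rationals. This defines $\Phi$.

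After a reset, register $i$ can turn off only when $R_i$ occurs. So if the template is matched at $n$, induction on $i$ shows that register $i$ is reset at $t_i$ and is on during $[t_i,t_{i+1}-1]$. In particular, register $j$ is on at time $n$.

*The function $f$.* Let $R'_i$ be the key obtained from $R_i$ by replacing $\theta_l$ with $\theta_l+\delta$ and $\rho_l$ with $(\rho_l-\delta)_+$. If register $i$ is on, then $R_i'$ has not occurred since its last reset, or since time $0$ if there was no reset.

For small $\delta$, choose $b<d$ larger than all the numbers $c(R'_i)+\delta$. Feed in $L=\lceil N^b\rceil$ independent letters (1) at the constant temperature $1/\log N$. Suppose the word is regular for the keys $R_i'$, and register $i$ is on at time $L$. Tracing the last resets backward shows that $(\alpha_l-\delta,R'_l)_{l\le i}$ is matched at $L$. Regularity prevents this trace from reaching time $0$. By Lemma 4.6, uniformly in the initial state,
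$$P(\text{register }i\text{ is on at time }L)\le N^{-F_i+C\delta+o(1)}, \tag{9}$$
where $C$ depends only on the template. Take $C\delta<\min(\varepsilon/2,F_1,\dots,F_j)$.

Then the state $o$ with all registers off is occupied at time $L$ with probability tending to one. Let $\mathcal V$ be the set of states reachable from $o$. The chain on $\mathcal V$ is irreducible, and its transition probabilities along edges are of order $N^{-g(u,v)}$.

By the Markov chain tree formula [9, Chapter 6, Lemma 3.1], the stationary probability $\pi(v)$ is proportional to the sum, over spanning trees directed toward $v$, of the products of their transition probabilities. Hence $\pi(v)$ has order $N^{-f(v)}$, where $f(v)$ is the least total cost of such a tree, shifted so that $\min f=0$. Applying (9) to the stationary chain gives
$$f(v)\ge F_i-C\delta\quad\text{whenever register $i$ is on in }v.$$
So $o$ is the unique minimizer, and a match forces $f(x_n)\ge F_j-\varepsilon/2$. It remains to check Definition 2.1 and the depth.

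*Weak reversibility.* This is a known property of the tree exponent (compare Trouvé [19]), and we recall the argument. Let $uv$ have height $E$, and let $A$ consist of $v$ and the vertices reachable from it at height at most $E$. If $u\notin A$, the stationary flow into $A$ is at least of order $N^{-E}$, while the flow out is $o(N^{-E})$. This is impossible. So every edge has a return path of no greater height.

*Depth.* For $u\ne o$, let $A=\{u\}\cup\{v:h(u,v)<\Gamma(u)\}$. This set excludes $o$, and every edge leaving it has height at least $\Gamma(u)$. Started at $u$, the chain has law at most $\pi/\pi(u)$ at all times. It therefore leaves $A$ by time $L$ with probability $O(N^{b-D(u)})$. This probability tends to one, so $D(u)\le b<d$.

*Ties.* Call a vertex *fixed* if no edge of cost zero leaves it. A letter of threshold zero acts independently of its label, turns no register off, and enlarges no set $S$. Repeating such a letter therefore leads from any vertex to a fixed one.

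Suppose that $f(u)=f(v)$ with $u\ne v$. Distinct edges of positive cost have distinct members of our rationally independent family as their costs. So optimal trees directed toward $u$ and toward $v$ have the same edges of positive cost. The edge leaving $u$ in the second tree is absent from the first, and hence has cost zero. Thus a fixed vertex ties with no other vertex.

A vertex that is not fixed reaches a fixed one along edges of cost zero. These edges do not increase $f$, and the final value is different, so it is smaller. The initial vertex therefore has depth zero. Every local minimum is thus fixed and has no tie. □

**Proof of Theorem 2.1.** Assume (ii). Every key $R$ of cost less than $d$ has occurrences that begin arbitrarily late. Otherwise we could choose $t$ with $\tau_t>c(R)$ and no occurrence after $t$. Then $G_{\{R\},1}(n)\ge\tau_t-c(R)>0$ for all $n\ge t$, contrary to (ii).

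Given a scheme with $d^*<d$, take $2\varepsilon<\min_{v\ne v_{\min}}f(v)$. By Theorem 2.2(a), for any starting point and all large $n$, the event $x_n\ne v_{\min}$ implies $G(n)>\varepsilon$. This proves (i).

Conversely, assume (i). By Theorem 2.2(b), each set $\{n:G(n)\ge a\}$ with $a>0$ is covered by finitely many sets of the form $\{n:x_n\ne v_{\min}\}$. So it has density zero.

Finally, suppose that for some $\theta\in(0,d)$ only $M<\infty$ thresholds are at least $\theta$. Take $\mathcal V=\{0,\dots,M+1\}$ and $f(i)=i$. Move down by one when $w<1/2$ and $\tau\ge\theta$, and up by one when $w\ge1/2$ and $\tau\ge\theta+1$, provided the move stays in $\mathcal V$. This is a scheme with $d^*=\theta$. Started at $M+1$, it never reaches $0$. Hence $\limsup\tau_n\ge d$. □

**Remark 4.1.** In (ii) it suffices to consider keys with rational data. Given $R$, shrink its intervals, raise its thresholds, and lower its positive $\rho_l$, each by a small amount, to obtain a rational key $R'$. Every occurrence of $R'$ is an occurrence of $R$. Doing this for all keys in $\mathcal R$ gives $G_{\mathcal R,k}\le G_{\mathcal R',k}+\varepsilon$, with $\varepsilon$ as small as desired.

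**Proof of Theorem 3.1.** Fix a $d$-surplus $G$ and $a,\eta>0$. Apply Lemmas 4.5 and 4.6 to the letters in $(n/2,n]$, with $N=n^{1/d}$, $b=d$, and small $\delta$. For sufficiently large $K$, these letters are regular except with probability smaller than any prescribed negative power of $n$, and
$$P(G(n)\ge a)=O(n^{-a/d+\eta}). \tag{10}$$
On the regular event, (3) holds for every starting point when $n$ is large. Using a sufficiently small error in (3) now gives the bound on $P(X_n=v)$.

Suppose that events $A_n$ have probabilities $O(n^{-r})$, with $r>0$. Markov's inequality along $n=2^i$ and the Borel–Cantelli lemma give $\mathcal F_n(A)=O(n^{-\min(r,1)+\eta})$ a.s., for every $\eta>0$. Taking the errors small enough proves the rest of (a).

For (b), apply this observation and (10) to the countably many surpluses in Remark 4.1. Lemma 4.6(a), applied to the keys $([0,1),\theta)$ with rational $\theta\in(0,d)$, gives $\limsup\tau_n\ge d$ a.s. □

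**Proof of Theorem 3.2.** Write $\lambda=e^x$, with $x$ uniform on an interval $[a,b]\subset(0,\infty)$. By Theorem 3.1(b), it suffices to prove near $K$-wise independence for every $K$. We use oscillatory integrals, as do Aistleitner et al. [2] in their study of the correlations of $\{\lambda^n\}$.

Let $q(x)=\sum_{i=1}^r c_ie^{s_ix}$ have nonzero integer coefficients and distinct nonnegative integer exponents. For $0<\eta<1$ we claim that
$$\operatorname{meas}\{x\in[a,b]:|q(x)|\le\eta\}\le C_r\,\eta^{2^{-r}}. \tag{11}$$
For $r=1$ the set is empty. For $r>1$, divide by the exponential with the smallest exponent, which only enlarges the set. Then $q'$ has $r-1$ terms, so by induction the set $\{|q'|\le\sqrt\eta\}$ has measure at most $C_{r-1}\eta^{2^{-r}}$. A nonzero exponential sum with $r$ terms has at most $r-1$ real zeros, so the complement consists of $O_r(1)$ intervals. On each of them, $\{|q|\le\eta\}$ has measure at most $2\sqrt\eta$. This proves (11).

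Consider the joint law of at most $K$ pairs with times in $[n/2,n]$. Each nontrivial Fourier coefficient has the form $Ee^{2\pi i\phi(x)}$, where $\phi'(x)=e^{nx}q(x)$ and $q$ is as above, with $r\le2K$. By (11), outside a set of exponentially small measure we have $|q|>e^{-an/2}$, and hence $|\phi'|>e^{an/2}$. The remaining set splits into $O_K(1)$ intervals on which $\phi'$ is monotone. Integration by parts shows that the coefficient is $O(e^{-cn})$, uniformly in the times and frequencies, for some $c>0$.

The Erdős–Turán–Koksma inequality for measures [17] states that, for a probability measure $\mu$ on $[0,1)^r$, a box $A$, and an integer $H\ge1$,
$$|\mu(A)-\operatorname{vol}(A)|\le C_r\Bigl(\frac1H+\sum_{0<\|\nu\|_\infty\le H}\frac{|\hat\mu(\nu)|}{\prod_i\max(1,|\nu_i|)}\Bigr).$$
With $H=\lceil e^n\rceil$, the right side is exponentially small. This proves the first assertion.

For the second, take $\lambda$ uniform on $(0,1)$ and $U_t=\{2^t\lambda\}$. With probability tending to one, some $t\in(n-n^{3/8},n-2]$ has $U_t\le n^{-1/4}$, because disjoint blocks of binary digits are independent. By a union bound, with probability tending to one no threshold in $(n-n^{3/8},n]$ reaches $d/2$.

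Since $U_{t+1}\le2U_t$ and $U_{t+2}\le4U_t$, the thresholds at $t,t+1,t+2$ are all at least $d/4-o(1)$. Use these three times in (2), with the keys $([0,1),d/100)$ and $([0,1),d/2)$. The resulting surplus does not depend on the labels, and it exceeds $d/5$ with probability tending to one. Thus $E\mathcal F_n(G>d/5)\to1$, and $\limsup\mathcal F_n(G>d/5)=1$ a.s. □

**Proof of Theorem 3.3.** List the surpluses with rational keys as $G_1,G_2,\dots$. Apply Lemmas 4.5 and 4.6 at constant temperature. For each $m$ they give a temperature $T^{(m)}$, a length $L_m$, and a finite union of boxes $A_m\subseteq[0,1]^{2L_m}$ of volume at least $1-1/m$, with the following property. If the last $L_m$ pairs lie in $A_m$ and are used at temperature $T^{(m)}$, then $G_1,\dots,G_m$ are all less than $1/m$, and one of those thresholds is at least $m$. We may take $T^{(m)}\downarrow0$.

Put $n_1=1$. For $m\geq 2$, choose $n_m\ge m(n_{m-1}+L_m)$ so large that, for all $n\ge n_m$, at most $2n/m$ of the blocks of length $L_m$ ending by time $n$ lie outside $A_m$. Use temperature $T^{(m)}$ on $[n_m,n_{m+1})$. For $n$ in this interval and $i<m$, the number of times $t\le n$ with $G_i(t)>1/(m-1)$ is at most
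$$n_{m-1}+L_{m-1}+\frac{2n}{m-1}+L_m+\frac{2n}{m}=O(n/m).$$
The thresholds are also unbounded. By Remark 4.1, the noise is $\infty$-admissible.

For the second assertion, take any completely uniformly distributed sequence and replace $U_n$ by $\max(U_n,e^{-1/\sqrt{T_n}})$. The change tends to zero, so complete uniform distribution is preserved. Now $\tau_n\le\sqrt{T_n}\to0$. □

## 5. Final remarks

For finite weakly reversible schemes without ties at local minima, convergence of relative frequencies at all depths below $d$ is equivalent to a condition on the noise sequence alone. Independence is one way of meeting that condition, and much weaker properties suffice.

The hypothesis on ties cannot simply be dropped, although ties are harmless for independent noise [13, §5]. Take vertices $o,u,v$ with values $0,1,1$. A label below $1/2$ interchanges $u$ and $v$. Any other label moves $u$ to $o$ if $\tau\ge3d/4$, and moves $o$ to $u$ if $\tau\ge3d/4+1$. This rule is weakly reversible and has critical depth $3d/4$.

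Let $T_n\sim d/\log n$, let the $U_n$ be independent and uniform, and fix $K$. Cut time into stretches, starting a new stretch at each time with $\tau_n\ge3d/4$. Take independent uniform labels, conditioned so that every stretch of length greater than $K$ contains an even number of labels below $1/2$. The pairs $(W_n,U_n)$ are exactly $K$-wise independent. Since $\sum n^{-3/2+o(1)}<\infty$, with positive probability all stretches are longer than $K$. On that event, a walker started at $v$ is at $v$ whenever a large threshold arrives, and it never reaches $o$. So Theorem 3.1(a) fails for this rule, for every $K$.

Three questions remain open. First, the schemes constructed for Theorem 2.2(b) compare one threshold with several numbers and may move when a comparison fails. Admissibility is sufficient for the Metropolis rule, but we have not determined the exact condition for that subclass alone. Second, our results require $d^*<d$, whereas [12, 13] include equality for independent noise with $T_n=d/\log n$. Third, the proof of Lemma 4.4 is indirect and gives no useful bound on the order $K$ in Theorem 3.1. It would be of interest to know how much independence a landscape of given size and depth requires.
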